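# Robust Nonparametric Autoregression Without Mixing: A Dichotomy in the Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stationary ergodic solutions of $Z_t=g(Z_{t-1},\dots,Z_{t-p})+e_t$, where $g$ is only measurable and the errors are i.i.d. with a nondegenerate law $\nu$. We show that $g$ can be estimated consistently for all such solutions, in measure with respect to the stationary distribution, if and only if $\nu$ is not singular. If $\nu$ has an absolutely continuous component, kernel estimates based on a location functional continuous at $\nu$ are strongly consistent in this sense, under standard conditions on the kernel, whenever $h_T\to0$ and $Th_T^p\to\infty$. If also $Th_T^p/\log T\to\infty$, they converge almost surely at almost every point, provided that $p=1$ or that $\nu$ has a density uniformly locally in $L\log L$. For $p=2$ an absolutely continuous component does not suffice for this last conclusion. If $\nu$ is singular, every estimate is inconsistent for some bounded $g$, even when $\nu$ is known and the solution is a function of the present and past errors.

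*AMS subject classifications.* Primary 62G08; secondary 62M10, 62G35.

*Key words and phrases.* Nonparametric autoregression, robust kernel estimation, singular measures, $\alpha$-mixing, distribution-free consistency.

## 1. Introduction

Boente and Fraiman (1989) proved that robust kernel estimates of a regression function converge almost surely at almost every point, with no regularity condition on that function or on the design. They require the observations to be $\varphi$-mixing or geometrically $\alpha$-mixing. Their motivating example is the autoregressive model

$$Z_t=g(X_t)+e_t,\qquad X_t=(Z_{t-1},\dots,Z_{t-p}),\qquad Y_t=Z_t.\tag{1.1}$$

In this model, however, the dependence is generated by $g$ itself, so a mixing condition is an implicit restriction on the unknown function. We ask for which error distributions it can be dropped, leaving $g$ arbitrary.

Fix $p\ge1$ and a law $\nu$ on $\mathbb R$ which is not a point mass. A *solution* is a strictly stationary process $\{Z_t:t\in\mathbb Z\}$ satisfying (1.1) for some Borel function $g$, where $e_t$ has law $\nu$ and is independent of $\mathcal F_{t-1}=\sigma(Z_s:s\le t-1)$. It is *causal* if $Z_t$ is a fixed Borel function of $(e_t,e_{t-1},\dots)$. Causal solutions are ergodic. We write $\mu$ for the law of $X_t$ and $F(y|x)=\nu((-\infty,y-g(x)])$. The word *singular* refers to Lebesgue measure, so that discrete laws are singular.

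Given $(X_t,Y_t)$, $1\le t\le T$, a kernel $K$ and a location functional $\tau$, put

$$F_T(y|x)=\frac{\sum_{t=1}^TK((X_t-x)/h_T)\,I\{Y_t\le y\}}{\sum_{t=1}^TK((X_t-x)/h_T)},\qquad g_T(x)=\tau(F_T(\cdot|x)),\tag{1.2}$$

with $F_T(\cdot|x)$ the point mass at $0$ when the denominator vanishes. The estimate of Boente and Fraiman corresponds to the $M$-functional defined by

$$\int\psi\big((y-\tau(F))/s(F)\big)\,dF(y)=0,\tag{1.3}$$

where $\psi$ is bounded, continuous, strictly increasing and changes sign, and $s(F)>0$ is their version of the median absolute deviation.

Earlier positive results are mainly of two kinds. Distribution-free theorems assume independence or mixing; see Devroye (1981), Greblicki, Krzyżak and Pawlak (1984), Devroye and Krzyżak (1989) and Walk (2010). Theorems for ergodic or recurrent sequences assume continuity or smoothness of the function to be estimated; see Yakowitz (1989), Yakowitz, Györfi, Kieffer and Morvai (1999), Karlsen and Tjøstheim (2001) and, for robust estimates, Laïb and Ould-Saïd (2000).

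On the negative side, Adams and Nobel (1998) and Nobel (1999) showed that no density or regression estimate is consistent for all ergodic processes. Adams and Nobel (2001) and Hanneke (2021) have related results for noiseless problems. These constructions do not produce autoregressions with a prescribed nondegenerate error law. It is also known that the error law matters for mixing. Andrews (1984) gave a linear autoregression with Bernoulli errors which is not $\alpha$-mixing, while Athreya and Pantula (1986) obtained mixing for errors with an absolutely continuous component.

We prove that singularity of $\nu$ is exactly the obstruction to estimation. Any absolutely continuous component, however small, makes (1.2) consistent in $\mu$-measure for every ergodic solution. Without such a component, no method is consistent for all causal solutions.

The positive results are stated in Section 2 and the impossibility theorem in Section 3. Section 4 proves the convergence of $F_T(y|x)$, and Section 5 contains the counterexamples.

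## 2. Asymptotic results for nonsingular errors

The following assumptions will be used.

**A1.** $\tau$ is a Borel, translation equivariant functional on the distributions on $\mathbb R$. It is weakly continuous at $\nu$, and $\tau(\nu)=0$.

**H1.** $K$ is Borel and integrable. There are positive constants $a,r,a_1,a_2$ and a bounded nonincreasing function $H$ such that
$$K(u)\ge aI\{\|u\|\le r\},\qquad a_1H(\|u\|)\le K(u)\le a_2H(\|u\|).$$

**H2.** $h_T\to0$ and $Th_T^p\to\infty$.

**H3.** $h_T\to0$ and $Th_T^p/\log T\to\infty$.

**H4.** One of the following holds.

(a) $p=1$ and $\nu$ is not singular.

(b) $\nu$ has a density $f$ with $\sup_b\int_b^{b+1}f\log^+f<\infty$.

**Remark 2.1.** The functional (1.3) is weakly continuous at $\nu$ under assumptions A1 and A2 of Boente and Fraiman (1989); see their Lemma 2.1. With $s\equiv1$ it is weakly continuous everywhere. Hence A1 can be met for every $\nu$, by subtracting a constant. No constant is needed if $\nu$ is symmetric and $\psi$ is odd.

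**Theorem 2.1.** *Let $\nu$ be nonsingular and assume* A1, H1 *and* H2. *For every ergodic solution,*
$$\int\min\{|g_T(x)-g(x)|,1\}\,\mu(dx)\to0\quad a.s.$$

**Theorem 2.2.** *Assume* A1, H1, H3 *and* H4. *For every ergodic solution, $g_T(x)\to g(x)$ a.s. for $\mu$-almost all $x$.*

Let $\hat g_T(x)$ be the estimate obtained from (1.2) when $h_T$ is replaced by the distance $\hat h_T$ from $x$ to its $k_T$th nearest neighbor among $X_1,\dots,X_T$.

**Corollary 2.1.** *Let $\nu$ have a density, and assume* A1, H1 *and* H4. *Suppose that $K(sz)\ge K(z)$ for $0<s<1$, $k_T/T\to0$ and $k_T/\log T\to\infty$. For every ergodic solution, $\hat g_T(x)\to g(x)$ a.s. for $\mu$-almost all $x$.*

**Remark 2.2.** These are the usual bandwidth conditions for independent data, although the hypotheses imply no mixing rate. For example, let $\nu$ be uniform on $[-1,1]$, let $g(x)=10(j-1)$ for $|x-10j|\le1$, $j\ge1$, and let $g$ map $[-1,1]$ integrably into $\{0,10,20,\dots\}$. The integer nearest to $Z_t/10$ is then a renewal chain, which may be periodic or may mix arbitrarily slowly.

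Condition H4(a) is special to first order models.

**Theorem 2.3.** *Let $p=2$ and $\nu=\frac14\delta_0+\frac34U[-1,1]$. Let $K$ be the indicator of the unit ball and let $\tau$ be given by* (1.3) *with $\psi$ odd. There are an ergodic solution and a nonincreasing sequence $h_T\to0$, with $Th_T^2\ge T^{1/3}$ for large $T$, such that*
$$\limsup_{T\to\infty}|g_T(x)-g(x)|\ge4\quad a.s.$$
*for all $x$ in a set of positive $\mu$-measure.*

We do not determine the exact class of laws $\nu$ for which the conclusion of Theorem 2.2 holds when $p\ge2$.

## 3. Results for singular errors

An *estimate* is now any sequence of Borel functions $\tilde g_T(x)=\tilde g_T(x;Z_{1-p},\dots,Z_T)$, possibly depending on $\nu$. It is *weakly consistent* for a solution if $\tilde g_T(X)-g(X)\to0$ in probability, where $X$ has law $\mu$ and is independent of the sample.

**Theorem 3.1.** *Let $\nu$ be singular and nondegenerate, and let $p\ge1$. For every estimate there is a Borel function $g:\mathbb R^p\to[0,4]$ such that:*

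(a) *Equation* (1.1) *has a solution, unique in law. This solution is causal and is not $\alpha$-mixing.*

(b) *For this solution, $\limsup_TP(|\tilde g_T(X)-g(X)|\ge1)>0$.*

The theorem applies to errors equal to $\pm1$, and equally to continuous singular laws with full support. Combining it with Section 2 and Lemma 4.3 below gives the dichotomy.

**Corollary 3.1.** *For nondegenerate $\nu$ and each $p\ge1$, the following are equivalent.*

(i) *$\nu$ is not singular.*

(ii) *Every causal solution is $\alpha$-mixing.*

(iii) *Some estimate is weakly consistent for every causal solution with bounded $g$.*

(iv) *Under* A1, H1 *and* H2, *the conclusion of Theorem* 2.1 *holds for every ergodic solution.*

*If $p=1$, they are also equivalent to:*

(v) *Under* A1, H1 *and* H3, *the conclusion of Theorem* 2.2 *holds for every ergodic solution.*

**Remark 3.1.** The zero in Theorem 3.1(b) cannot be replaced by a positive constant independent of the estimate, because any accuracy fixed in advance is attainable. Enumerate the rational step functions $g^{(j)}$ on dyadic cubes. Select the first whose residuals have an empirical law within Lévy distance $\delta$ of $\nu$. By the ergodic theorem, eventually only finitely many indices are selected. For each of them $\nu*\pi_j$ is within $\delta$ of $\nu$, where $\pi_j$ is the law of $(g-g^{(j)})(X)$. Characteristic functions show that $\nu*\pi\to\nu$ forces $\pi\to\delta_0$. Thus the eventual error is as small as desired if $\delta$ is small.

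## 4. Convergence of the estimated conditional distribution

Throughout this section the solution is ergodic, $h=h_T$, and $K\le1$ without loss of generality. The process $\{X_t\}$ is a Markov chain, whose transition kernel we denote by $\mathsf P$. Note that $X_{t+1}$ is $\mathcal F_t$-measurable. We write $\mu\phi=\int\phi\,d\mu$ and $B_R=\{z:\|z\|\le R\}$. For measures, $\|\cdot\|$ is the total variation norm. Put

$$b_h(x)=\int K\Big(\frac{z-x}h\Big)\mu(dz),\qquad W_h(x,z)=\frac{K((z-x)/h)}{b_h(x)},$$

$$N_T(y,x)=\frac1T\sum_{t=1}^TW_h(x,X_t)I\{Y_t\le y\},\qquad -\infty<y\le\infty.$$

Then $F_T(y|x)=N_T(y,x)/N_T(\infty,x)$.

Assumption H1 implies $t^pH(t)\to0$ as $t\to\infty$. We may therefore use the following facts, from Lemma 1 of Greblicki, Krzyżak and Pawlak (1984) and from Devroye (1981), respectively.

**Lemma 4.1.** *Assume* H1. *If $\phi$ is $\mu$-integrable, then $\int W_h(x,z)\phi(z)\mu(dz)\to\phi(x)$ as $h\to0$ for $\mu$-almost all $x$. Moreover, $\liminf_{h\to0}h^{-p}b_h(x)>0$ for $\mu$-almost all $x$.*

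The next inequality replaces the exponential inequalities for mixing processes. Its proof uses a supermartingale of the kind found in Donsker and Varadhan (1975).

**Lemma 4.2.** *Let $u_t$ be $\mathcal F_t$-measurable with $|u_t|\le C$, and let $d_t=u_t-E(u_{t+1}|\mathcal F_t)$. For $|\lambda|\le1/(2C)$,*
$$E\exp\Big(\lambda\sum_{t=1}^Td_t-2C\lambda^2\sum_{t=1}^T|d_t|\Big)\le3.$$

**Proof.** Put $V_t=1+\lambda u_t\in[\frac12,\frac32]$. Then
$$E(V_{t+1}|\mathcal F_t)=V_t-\lambda d_t\le V_t\exp(-\lambda d_t/V_t).$$
Hence $V_{T+1}\exp(\sum_{t\le T}\lambda d_t/V_t)$ has expectation at most $\frac32$. Finally, $|\lambda d_t/V_t-\lambda d_t|\le2C\lambda^2|d_t|$. □

We apply the lemma as follows. Let $\chi$ be bounded and $\phi=\chi F(y|\cdot)$. Suppose that $\phi-\tilde\phi=v-\mathsf Pv$ $\mu$-a.e., for some function $\tilde\phi$ and some bounded $v$. The choice $u_t=\chi(X_t)I\{Y_t\le y\}+v(X_{t+1})$ gives

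$$d_t=\chi(X_t)I\{Y_t\le y\}-\tilde\phi(X_{t+1}),\qquad |u_t|\le\sup|\chi|+\sup|v|.\tag{4.1}$$

### 4.1. Convergence in measure

The following lemma belongs to the theory of Harris chains. We give a direct proof.

**Lemma 4.3.** *Let $\nu$ be nonsingular, $A_n=n^{-1}\sum_{j=0}^{n-1}\mathsf P^j$ and $\Delta_n(u)=\|A_n(u,\cdot)-\mu\|$. Then $\mu\Delta_n\to0$. If the solution is causal, then also $\int\|\mathsf P^n(u,\cdot)-\mu\|\,\mu(du)\to0$, so that it is $\beta$-mixing and hence $\alpha$-mixing.*

**Proof.** Let $w>0$ be the mass of the absolutely continuous part of $\nu$. Write $\mathsf P^p=Q+Q_0$, where $Q$ corresponds to drawing all $p$ errors from that part. Then $Q(u,\cdot)$ is absolutely continuous and has mass $w^p$. We have
$$\mathsf P^{kp}=Q_0^k+S,\qquad S=\sum_{i=0}^{k-1}Q_0^iQ\,\mathsf P^{(k-1-i)p}.$$
Every $S(u,\cdot)$ is dominated by $\kappa=\sum_{j<k}\kappa_0\mathsf P^{jp}$, where $\kappa_0$ is the standard normal law on $\mathbb R^p$. Let $s(u,z)$ be a jointly measurable density.

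By the mean ergodic theorem, $A_n\phi\to\mu\phi$ in $L^1(\mu)$ for every integrable $\phi$. Dominated convergence gives
$$\int\|A_nS(u,\cdot)-\mu S\|\,\mu(du)=\int\|A_ns(\cdot,z)-\mu s(\cdot,z)\|_{L^1(\mu)}\,\kappa(dz)\to0.$$
Also $\mu=\mu Q_0^k+\mu S$ and $\|A_n\mathsf P^{kp}(u,\cdot)-A_n(u,\cdot)\|\le2kp/n$. Therefore $\limsup_n\mu\Delta_n\le2(1-w^p)^k$, and $k$ is arbitrary.

For a causal solution, backward martingale convergence and Kolmogorov's zero–one law give $\mathsf P^n\phi\to\mu\phi$ in $L^1(\mu)$. The same computation then applies to $\mathsf P^{n+kp}=\mathsf P^nQ_0^k+\mathsf P^nS$. □

**Theorem 4.1.** *Let $\nu$ be nonsingular and assume* H1 *and* H2. *For all $y$ and $R$,*
$$\int_{B_R}|N_T(y,x)-F(y|x)|\,\mu(dx)\to0\quad a.s.$$

**Proof.** Partition $\mathbb R^p$ into cubes $C_i$ of diameter $rh$, and discard those of $\mu$-measure zero. If $x_i\in C_i$, then $b_h(x_i)\ge a\mu(C_i)$. Since $K$ has an integrable, radially nonincreasing majorant,

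$$\sum_i\mu(C_i)W_h(x_i,z)\le a^{-1}\sum_i\sup_{x\in C_i}K((z-x)/h)\le B,\tag{4.2}$$

with $B$ independent of $h$, $z$ and the $x_i$. In particular, $\int W_h(x,z)\mu(dx)\le B$.

Fix $n$, put $\phi_x=W_h(x,\cdot)F(y|\cdot)$, and define $D_T$ by
$$N_T(y,x)=\mu\phi_x+\frac1T\sum_{t=1}^T\big(A_n\phi_x(X_{t+1})-\mu\phi_x\big)+D_T(x).$$
The first term is bounded by $1$ and tends to $F(y|x)$ almost everywhere, by Lemma 4.1. The second has $L^1(\mu)$ norm at most $BT^{-1}\sum_t\Delta_n(X_{t+1})$, which tends a.s. to $B\mu\Delta_n$. By Lemma 4.3, it suffices to show that $\int_{B_R}|D_T|\,d\mu\to0$ a.s. for each $n$.

Let $C_1,\dots,C_J$ be the cubes meeting $B_R$. Then $J=O(h^{-p})=o(T)$. For points $x_i\in C_i$ and signs $\sigma_i$, set
$$\chi=\sum_{i\le J}\sigma_i\mu(C_i)W_h(x_i,\cdot),\qquad\phi=\chi F(y|\cdot).$$
By (4.2), $|\chi|\le B$. Moreover $\phi-A_n\phi=v-\mathsf Pv$, where $v=n^{-1}\sum_{j<n}\sum_{i<j}\mathsf P^i\phi$ satisfies $|v|\le nB$. Apply (4.1) with $\tilde\phi=A_n\phi$ and $C=(n+1)B$. As $|d_t|\le2B$, for $0<\lambda\le1/(2C)$ we get
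$$E\exp\Big(\lambda T\sum_{i\le J}\sigma_i\mu(C_i)D_T(x_i)\Big)\le3\exp(4BC\lambda^2T).$$

Sum over the $2^J$ choices of signs, and integrate each $x_i$ with respect to $\mu(\cdot|C_i)$. Jensen's inequality gives
$$E\exp\Big(\lambda T\int_{B_R}|D_T|\,d\mu\Big)\le3\cdot2^J\exp(4BC\lambda^2T).$$
Given $\varepsilon>0$, take $\lambda<\varepsilon/(8BC)$. Since $J=o(T)$, the probabilities $P(\int_{B_R}|D_T|\,d\mu>\varepsilon)$ are summable. □

**Proof of Theorem 2.1.** With probability one, $F_T(y|\cdot)\to F(y|\cdot)$ in $\mu$-measure for all rational $y$. On this event, every subsequence has a further subsequence along which $F_T(\cdot|x)\to F(\cdot|x)$ weakly for $\mu$-almost all $x$. By A1, $\tau$ is continuous at $F(\cdot|x)$ and takes the value $g(x)$ there. Hence $g_T\to g$ in $\mu$-measure. □

### 4.2. Convergence at almost every point

We now replace $A_n$ by a kernel whose ergodic averages are dominated.

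**Lemma 4.4.** *Under* H4 *there is a Borel function $\ell(u,z)\ge0$ such that, with $\Lambda\phi(u)=\int\ell(u,z)\phi(z)\mu(dz)$, the following hold for every $R$.*

(i) *$\int\ell(u,z)\mu(du)=1$ for $\mu$-almost all $z$.*

(ii) *There is a constant $C_R$ such that every Borel $\phi$ with $0\le\phi\le I_{B_R}$ satisfies $\phi-\Lambda\phi=v-\mathsf Pv$ $\mu$-a.e. for some $v$ with $|v|\le C_R$.*

(iii) *If $m_T(z)=T^{-1}\sum_{t=1}^T\ell(X_{t+1},z)$, then $\int_{B_R}\sup_Tm_T\,d\mu<\infty$ a.s.*

**Proof.** Assume H4(a), and let $w$ be as in Lemma 4.3. Translation is continuous in $L^1$. Hence there is $\delta>0$ such that translates of $\nu$ by amounts differing by at most $\delta$ are at distance at most $2(1-\rho)$, where $\rho=w/2$.

Let $J_n=[n\delta,(n+1)\delta)$ and $D_n=g^{-1}(J_n)$, keeping only those $n\in\mathbb Z$ with $\mu(D_n)>0$. The measure $\mu(\cdot|D_n)\mathsf P$ is at most $\mu/\mu(D_n)$. Let $\ell_n$ be its $\mu$-density, and put $\ell(u,z)=\ell_n(z)$ for $u\in D_n$. Stationarity gives (i).

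Put $q_n=\nu([-R,R]-J_n)$. Each real number belongs to at most $2R/\delta+2$ of the sets $[-R,R]-J_n$, so
$$\sum_nq_n\le2R/\delta+2.$$
Since $m_T\le\sum_n\ell_n$ and $\int_{B_R}\ell_n\,d\mu\le q_n$, (iii) follows.

For (ii), restrict the chain to the starting points from which it a.s. stays in $\bigcup D_n$ and visits each $D_n$ infinitely often. This set is absorbing, and has measure one by ergodicity. Let $\Pi_n(u,\cdot)$ be the law of the first point of $D_n$ visited from $u$, time zero included. The kernel of successive visits to $D_n$ is $G_n=\mathsf P\Pi_n$, and it preserves $\mu(\cdot|D_n)$. By the choice of $\delta$, it contracts the oscillation of a function on $D_n$ by the factor $1-\rho$.

On $D_n$, the function $\zeta_n=I_{D_n}(\mathsf P\phi-\Lambda\phi)$ has mean zero and oscillation at most $q_n$. Consequently
$$v_n=\Pi_n\sum_{i\ge0}G_n^i\zeta_n$$
is well defined, and $|v_n|\le q_n/\rho$. Outside $D_n$ we have $v_n=\mathsf Pv_n$, while on $D_n$ we have $\mathsf Pv_n=\sum_{i\ge1}G_n^i\zeta_n$. Thus $v_n-\mathsf Pv_n=\zeta_n$, and $v=\phi+\sum_nv_n$ proves (ii).

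Now assume H4(b). The measure $\mathsf P^p(u,\cdot)$ has a Lebesgue density $\ell_0(u,z)$, which is the product of the values of $f$ at the $p$ successive errors. Hence $\mu$ has density $m(z)=\int\ell_0(u,z)\mu(du)$. Take $\ell=\ell_0/m$ on $\{m>0\}$. Then (i) holds, $\Lambda(u,\cdot)=\mathsf P^p(u,\cdot)$ for almost all $u$, and (ii) holds with $v=\sum_{i<p}\mathsf P^i\phi$.

Since $\log^+$ of a product is at most the sum of the $\log^+$ of its factors, for every $u$,
$$\int_{B_R}\ell_0(u,z)\log^+\ell_0(u,z)\,dz\le p\sup_b\int_{b-R}^{b+R}f\log^+f<\infty.$$
The dominated ergodic theorem of Wiener (1939) states that a nonnegative stationary sequence satisfies $E\sup_TT^{-1}\sum_{t\le T}\xi_t\le c(1+E\xi_1\log^+\xi_1)$, with $c$ an absolute constant. Apply it to $\xi_t=\ell_0(X_{t+1},z)$ and integrate over $z\in B_R$ to obtain (iii). □

**Theorem 4.2.** *Assume* H1, H3 *and* H4. *For each $y$, $N_T(y,x)\to F(y|x)$ a.s. for $\mu$-almost all $x$.*

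**Proof.** Fix $R$. By Lemma 4.4, the ergodic theorem and Fubini's theorem, with probability one the functions
$$\varepsilon_n=I_{B_R}\sup_{T\ge n}|m_T-1|$$
are $\mu$-integrable and decrease to zero $\mu$-a.e. Apply Lemma 4.1 to each $\varepsilon_n$ and use Fubini's theorem again. For $\mu$-almost all $x$, almost surely,

$$\limsup_T\int_{B_R}W_h(x,z)|m_T(z)-1|\,\mu(dz)\le\inf_n\varepsilon_n(x)=0.\tag{4.3}$$

Take such an $x\in B_{R-1}$, at which both conclusions of Lemma 4.1 hold for the function $I_{B_R}F(y|\cdot)$. Put $\chi=K((\cdot-x)/h)I_{B_R}$, $\phi=\chi F(y|\cdot)$ and
$$S_T=\sum_{t=1}^T\chi(X_t)I\{Y_t\le y\},\qquad S_T'=\sum_{t=1}^T\Lambda\phi(X_{t+1})=T\int\phi\,m_T\,d\mu.$$
By (4.3), $S_T'/(Tb_h(x))\to F(y|x)$ a.s.

Use (4.1) with $\tilde\phi=\Lambda\phi$ and $C=C_R+1$, noting that $\sum|d_t|\le S_T+S_T'$. Lemma 4.2, applied with $\pm\lambda$, and the Borel–Cantelli lemma show that for each small $\lambda>0$, a.s. for all large $T$,
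$$|S_T-S_T'|\le2C\lambda(S_T+S_T')+2\lambda^{-1}\log T.$$
By H3 and Lemma 4.1, $\log T=o(Tb_h(x))$. Letting $\lambda\to0$ along a sequence gives $S_T/(Tb_h(x))\to F(y|x)$ a.s. The observations outside $B_R$ contribute at most $a_2H(1/h)/b_h(x)\to0$ to $N_T(y,x)$. Since $R$ is arbitrary, the proof is complete. □

Theorem 2.2 follows by taking $y$ rational or infinite and using A1.

**Proof of Corollary 2.1.** We use the bracketing argument of Collomb (1980). The law $\mu$ has a density $m$, and $h^{-p}b_h(x)\to m(x)\int K$ at its Lebesgue points. Apply Theorem 4.2 to $h_T=c(k_T/T)^{1/p}$ for each rational $c>0$. For $\mu$-almost all $x$, a.s.,

$$k_T^{-1}\sum_tK((X_t-x)/h_T)I\{Y_t\le y\}\to c^pm(x)F(y|x)\int K.\tag{4.4}$$

The same statement for the indicator of $B_1$ and $y=\infty$ shows that $\hat h_T(T/k_T)^{1/p}\to c_0=(m(x)\operatorname{vol}B_1)^{-1/p}$. The sum in (4.4) is nondecreasing in the bandwidth. Letting $c$ approach $c_0$ from both sides, we obtain (4.4) with $\hat h_T$ and $c_0$. Taking ratios and using A1 finishes the proof. □

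## 5. Construction of the counterexamples

### 5.1. Singular errors

Let $\Omega=\{0,1\}^{\mathbb N}$ and $\Sigma=\{0,1,2,3\}\times\Omega$. A singular error allows an entire element of $\Sigma$ to be stored in one observation. This fact is essentially known; see Burgess and Mauldin (1981), Prokaj (2004) and the related decoders in the preprint arXiv:2612.34238. We prove the version needed here.

**Lemma 5.1.** *Let $\nu$ be singular. There are Borel maps $c:\Sigma\to[0,4]$ and $D:\mathbb R\to\Sigma$ such that, for every $s$, $D(c(s)+e)=s$ for $\nu$-almost all $e$. Moreover, $c(s)\ge3$ if $s$ begins with $3$, and $c(s)\le1$ otherwise.*

**Proof.** Let $N$ be a Lebesgue null Borel set carrying $\nu$. By Fubini's theorem, $\nu(N+b)=0$ for almost all $b$. Hence almost every finite collection of points gives pairwise singular translates of $\nu$.

For each initial word $w$ of length $n$ we construct a nondegenerate compact interval $J_w$ of length at most $2^{-n}$ and an open set $O_w$. The interval lies in that of the parent word, or in $[0,1]$ or $[3,4]$, as appropriate, when $n=1$. The sets $O_w$ of a given level are disjoint, and
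$$\nu(O_w-b)>1-2^{-n}\qquad\text{for all }b\in J_w.$$

To do this, choose points $b_w$ in the interiors of the parent intervals, with pairwise singular translates. Choose disjoint compact sets carrying more than $1-2^{-n}$ of these translates, and disjoint open neighborhoods $O_w$ of them. Any sufficiently small interval around $b_w$ will serve as $J_w$.

Let $c(s)$ be the point of $\bigcap_nJ_{s|n}$, where $s|n$ is the initial word of length $n$. Put $D(z)=s$ if $z\in O_{s|n}$ for all large $n$, and give $D$ a fixed value if there is no such $s$. Disjointness makes $D$ well defined and Borel. The Borel–Cantelli lemma gives the assertion. □

The idea of the next proof is to store one bit according to whether a point lies on the graph of an unknown function $V$. A consistent estimate must eventually declare that most points are off the graph. We choose $V$ so that, at infinitely many sample sizes, the estimate makes the same declaration about most points on the graph.

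**Proof of Theorem 3.1.** *Step 1: A family of autoregressions.* Choose a Borel set $A$ with $q=\nu(A)\in(0,1)$. Put $\xi_t=I_A(e_t)$ and $\omega_t=(\xi_{t-1},\xi_{t-2},\dots)$. The law of $\omega_t$ is the Bernoulli($q$) product measure $\gamma$ on $\Omega$.

For $m,v\in\Omega$, let $\langle m,v\rangle=(m_1,v_1,m_2,v_2,\dots)$. This bijection carries $\gamma\otimes\gamma$ to $\gamma$. For a Borel map $V:\Omega\to\Omega$, the set $\Gamma_V=\{\langle m,V(m)\rangle:m\in\Omega\}$ is Borel and $\gamma$-null.

Call $*=(1,000\cdots)\in\Sigma$ the *blank*. With juxtaposition denoting concatenation, define

$$s_V(\omega)=\begin{cases}
(0,\langle m,V(m)\rangle)&\text{if }\omega=10m,\\
(0,m)&\text{if }\omega=11m,\ m\notin\Gamma_V,\\
*&\text{if }\omega\text{ begins with }0^n1,\ 1\le n<p,\\
(3,\omega)&\text{if }\omega\text{ begins with }0^p11,\\
(2,\omega)&\text{otherwise.}
\end{cases}$$

A nonblank value of $s_V(\omega)$ determines $\omega$ in a Borel way. Set

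$$Z_t=c(s_V(\omega_t))+e_t.\tag{5.1}$$

For $x\in\mathbb R^p$, let $s_i=D(x_i)$ and $\eta_i=I_A(x_i-c(s_i))$. Take the smallest $i$ for which $s_i$ is a nonblank value $s_V(\omega)$, and put $\omega(x)=\eta_1\cdots\eta_i\omega$. If there is no such $i$, put $\omega(x)=000\cdots$. Define
$$g_V(x)=c(s_V(\omega(x))).$$

Since $e_t$ is independent of $\omega_t$, we have $D(Z_t)=s_V(\omega_t)$ a.s. At most $p-1$ consecutive values $s_V(\omega_t)$ are blank. Hence $\omega(X_t)=\omega_t$ a.s., and (5.1) is a causal solution with function $g_V$. It is not $\alpha$-mixing, since $\xi_0$ is $\mathcal F_0$-measurable and is also a function of $X_t$ for every $t\ge1$.

To see uniqueness, take any solution with function $g_V$ and put $\omega'_t=\omega(X_t)$. Again $D(Z_t)=s_V(\omega_t')$ a.s. Among any $p+1$ consecutive times one has a nonblank code, because $s_V(000\cdots)$ is not blank. From such a time onward, induction gives $\omega'_{t+1}=\xi_t\omega'_t$: as long as this recursion holds, $p$ consecutive blanks cannot occur. Therefore $\omega'_t=\omega_t$. This proves (a) for every $V$.

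*Step 2: Two kinds of test points.* Let $M,M'$ have law $\gamma$, and let $e_1',\dots,e_p'$ have law $\nu(\cdot|A^c)$, all independent of one another and of the errors. For $z\in\Omega$ put
$$X[z]=\big(c(*)+e'_1,\dots,c(*)+e'_{p-1},\,c(0,z)+e'_p\big).$$
The solution (5.1) has the following two properties.

(I) Given that $\omega_0$ begins with $0^p11$, the vector $X_0$ has the law of $X[\langle M,M'\rangle]$, and $g_V(X_0)\ge3$.

(II) Given that $\omega_0$ begins with $0^p10$, the vector $X_0$ has the law of $X[\langle M,V(M)\rangle]$, and $g_V(X_0)\le1$.

Both conditioning events have positive probabilities, which do not depend on $V$.

Write $\tilde g_T(x;V)$ for the estimate computed from (5.1). Suppose, contrary to (b), that

$$P(|\tilde g_T(X;V)-g_V(X)|\ge1)\to0\qquad\text{for every Borel }V.\tag{5.2}$$

*Step 3: A random choice of $V$.* Positive integers $r_1,r_2,\dots$ will be chosen below. Let $w_j(m)$ be the word of $j$ symbols which follows the first occurrence of $r_j$ consecutive ones in $m$, or $0^j$ if there is none. We need two facts about these words.

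First, under $\gamma$ the symbols of $w_j(m)$ are independent Bernoulli($q$) variables. Two independent copies therefore coincide with probability $\theta^j$, where $\theta=q^2+(1-q)^2<1$. Second, $w_j(\omega_t)$ can differ from $w_j(\omega_{t-1})$ only if $\omega_t$ begins with $r_j$ ones, which has probability $q^{r_j}$.

Let $U_{j,w}$ and $U_j$, for $j\ge1$ and $w\in\{0,1\}^j$, be independent Bernoulli($q$) variables, independent of everything above. Define random maps $V$ and $V^k$ by

$$V(m)_j=U_{j,w_j(m)},\qquad V^k(m)_j=\begin{cases}U_{j,w_j(m)},&j<k,\\U_j,&j\ge k.\end{cases}$$

Let $M^k$ have the first $k-1$ digits of $V(M)$ and the remaining digits of $M'$. Both $V^k$ and $M^k$ involve only $r_1,\dots,r_{k-1}$.

Suppose these integers have been chosen. Apply (5.2) and (I) to each realization of $V^k$. By dominated convergence,
$$P\big(\tilde g_T(X[\langle M,M'\rangle];V^k)\le2\big)\to0\qquad\text{as }T\to\infty.$$
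Conditionally on all the variables other than $M'$, the law of $M^k$ is at most $\min(q,1-q)^{-(k-1)}\gamma$. The same limit therefore holds with $M^k$ in place of $M'$. Choose $T_k>T_{k-1}$ such that

$$P\big(\tilde g_{T_k}(X[\langle M,M^k\rangle];V^k)\le2\big)\le2^{-k},\tag{5.3}$$

and then choose $r_k$ with $(T_k+p)q^{r_k}\le2^{-k}$. This completes the inductive definition of $V$.

*Step 4: Comparison of $V$ and $V^k$.* Almost surely, the sample $Z_{1-p},\dots,Z_{T_k}$ involves $V$ only through the values $V(\omega_{t-2})$, $1-p\le t\le T_k$, because $\Gamma_V$ is null. The same is true of $V^k$.

Let $G_k$ be the event that, for every $j\ge k$, the word $w_j(\omega_{t-2})$ is the same for all these $t$ and differs from $w_j(M)$. Since $T_k\le T_j$ for $j\ge k$,
$$P(G_k^c)\le\sum_{j\ge k}(2^{-j}+\theta^j).$$

Condition on the errors, the $e_i'$, $M$ and the $U_{j,w}$ with $j<k$. These variables determine $G_k$. On $G_k$, the digits $j\ge k$ of $V(\omega_{t-2})$ form one Bernoulli($q$) sequence, common to all $t$. Those of $V(M)$ form a second, independent Bernoulli($q$) sequence. This is exactly the joint law of $(U_j)_{j\ge k}$ and $(M'_j)_{j\ge k}$. Thus, on $G_k$, the sample from $V$ together with $V(M)$ has the same conditional law as the sample from $V^k$ together with $M^k$. By (5.3),
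$$P\big(\tilde g_{T_k}(X[\langle M,V(M)\rangle];V)\le2\big)\le2^{-k}+P(G_k^c).$$

The right side is summable in $k$. Hence the conditional probability of this event, given $V$, tends to zero for almost every realization of $V$. Fix such a realization. By (II),
$$\liminf_kP(|\tilde g_{T_k}(X;V)-g_V(X)|\ge1)\ge q(1-q)^{p+1},$$
which contradicts (5.2). □

### 5.2. A second order model

When $p=2$, one coordinate can retain information while the other is disturbed by the error. We use this to make the process return many times to nearly the same point.

**Proof of Theorem 2.3.** For $n\ge1$ let $L_n=16\cdot2^{n^2}$ and $\varepsilon_n=(n^2L_n)^{-1}$. Let $\mathcal G_n$ consist of the points of $(0,1)^2$ whose coordinates are multiples of $2^{-(n+1)^2}$. Since $\sum\varepsilon_n<\frac38$, there are disjoint intervals $I_{n,u}\subset(-1,0)$, $u\in\mathcal G_n$, with $\nu(I_{n,u})=\varepsilon_n/|\mathcal G_n|$.

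To the triples $\iota=(n,u,i)$, with $u\in\mathcal G_n$ and $1\le i\le L_n$, assign distinct numbers $b_\iota\in\{20,30,\dots\}$. Assign also distinct irrationals $c_\iota\in(0,1)$ with $|c_\iota-u_2|\le2^{-(n+1)^2}$. Put $b_{(n,u,L_n+1)}=10$. With $x_1$ the more recent coordinate, define $g$ by the first line that applies:

$$g(x_1,x_2)=\begin{cases}
c_\iota&\text{if }|x_1-b_\iota|\le1,\\
u_1&\text{if }|x_2-b_\iota|\le1,\ x_1=c_\iota,\\
b_\iota&\text{if }|x_2-b_\iota|\le1,\ x_1\ne c_\iota,\\
b_{(n,u,i+1)}&\text{if }x_2=c_\iota,\\
b_{(n,u,1)}&\text{if }x_2=0,\ x_1\in I_{n,u},\\
0&\text{otherwise.}
\end{cases}$$

Started at $(0,0)$, the process splits at its zeros into i.i.d. cycles. If the first value of a cycle lies in $I_{n,u}$, there follow $L_n$ rounds. In round $i$ the process alternates between $b_\iota+e$ and $c_\iota+e$ until it hits $c_\iota$ exactly, and then takes a value $u_1+e$. After the last round it takes a value $10+e$. At all other times $Z_t=e_t$.

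Each round has mean length $9$, and $\sum\varepsilon_nL_n<\infty$. The mean cycle length $\bar L$ is therefore finite, and so is the mean return time to $(0,0)$. The stationary version of this positive recurrent chain is an ergodic solution.

Every $X_t\in(0,1)^2$ either has the form $(u_1+e,c_\iota)$, in which case $Y_t\ge9$, or equals $(e_{t-1},e_{t-2})$. All responses are at least $-1$. Fix $x\in(0,1)^2$ with $x_2$ different from every $c_\iota$. Then $g(x)=0$, and such points form a set of positive $\mu$-measure.

For $4^l\le T<4^{l+1}$ and $n^2\le l<(n+1)^2$, take
$$h_T=2^{-n^2/2-\min(l-n^2,\,n)},$$
and let $h_T=1$ for $T<4$. This sequence is nonincreasing, and $Th_T^2\ge2^{n^2}\ge T^{1/3}$ for large $T$. If $T=4^l$ and $n^2\le l\le n^2+n$, then $Th_T^2=L_n/16$.

For small $h$, the pair $(e_{t-1},e_{t-2})$ falls within $h$ of $x$ with probability $\pi(3/8)^2h^2<h^2/2$. Apply Chernoff's bound separately to even and odd $t$. It follows that a.s., for all large $T$, at most $Th_T^2$ of these pairs fall within $h_T$ of $x$.

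Now let $n^2\le l\le n^2+n$ and $h=h_{4^l}$. For $4^{l-1}<2\bar Lj\le4^l$, let $E_j$ be the event that the $j$th complete cycle after time zero satisfies two conditions: it begins in some $I_{n,u}$ with $\|u-x\|\le h/2$, and at least $L_n/8$ of its values $u_1+e$ equal $u_1$.

The mesh of $\mathcal G_n$ is $o(h)$, and each of these values equals $u_1$ with probability $\frac14$, independently. Hence $P(E_j)\ge c\varepsilon_nh^2$ for large $n$, with $c>0$. Each $l$ thus contributes at least $c'\varepsilon_n4^lh^2=c'/(16n^2)$ to $\sum P(E_j)$. There are $n+1$ values of $l$ for each $n$, so the sum diverges. The $E_j$ are independent, and therefore infinitely many occur a.s.

By the strong law, the $j$th cycle ends before time $4^l$ for all large $j$. So there are infinitely many $T=4^l$ at which the window around $x$ contains at least $L_n/8$ responses $\ge9$, and at most $L_n/16$ other responses. At such $T$, for every $s>0$,
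$$\int\psi((y-4)/s)\,dF_T(y|x)\ge\tfrac23\psi(5/s)+\tfrac13\psi(-5/s)>0.$$
Consequently $g_T(x)>4$ infinitely often, almost surely. □
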